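# The Price of Best-of-Both-Worlds Gap Estimation in Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a best-of-both-worlds algorithm must pay to estimate every gap within a factor of two with confidence $1-1/t$. If the estimates must be valid in the stochastic and stochastically constrained adversarial regimes, they cost only a constant factor. We obtain them with $O(\sum_a \ln t/\Delta(a)+K)$ regret in these regimes and $O(\sqrt{Kt})$ regret in the adversarial regime, after a burn-in time of instance-optimal order. If the estimates must also be valid lower bounds against arbitrary loss sequences, stochastic regret of order $\ln^2 t$ is unavoidable. For this case we find the exact leading constant on every instance and attain it while keeping $O(\sqrt{Kt})$ adversarial regret.

## 1. Introduction

A bandit algorithm is called best-of-both-worlds if it has small regret against both stochastic and adversarial losses without being told which it faces (Bubeck & Slivkins, 2012). We study algorithms that must also report how suboptimal each arm is. Throughout, $K$ is the number of arms, $t$ is the round, $\Delta(a)$ is the gap of arm $a$, and $\Gamma=\sum_{a:\Delta(a)>0}1/\Delta(a)$.

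Earlier algorithms fall into three groups. The first tests for stochasticity and switches to an adversarial algorithm when a test fails (Bubeck & Slivkins, 2012; Auer & Chiang, 2016). These algorithms estimate gaps along the way, and that of Auer & Chiang has logarithmic stochastic regret. However, they need the horizon, their gap-dependent guarantees assume i.i.d. losses, and their adversarial bounds lose logarithmic factors.

The second group, EXP3++, adds gap-driven exploration to exponential weights (Seldin & Slivkins, 2014; Seldin & Lugosi, 2017). The work closest to ours is the importance-weighted version of Anonymous (2024). Its main theorem gives stochastic regret $O(\Gamma\ln^2t)+\tilde O(\sum_aK/\Delta(a)^3)$, with estimates that eventually lie in $[\Delta(a)/2,\Delta(a)]$ with probability $1-1/t$. It leaves the stochastically constrained regime for future work.

The third group is built on Tsallis-INF (Zimmert & Seldin, 2021; Ito, 2021). It has the optimal regret rates, and its ability to identify the best arm has been studied (Zhan et al., 2026), but it does not come with confidence bounds on the gaps.

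We improve the theorem of Anonymous (2024) for two notions of validity of the estimates, and prove matching lower bounds for both.

| | Adversarial regret | Stochastic regret | Estimates valid in | Accurate once |
|---|---|---|---|---|
| Anonymous (2024) | $O(\sqrt{Kt\ln K})$ | $O(\Gamma\ln^2t)+\tilde O\big(\sum_a \frac K{\Delta(a)^3}\big)$ | stochastic regime | $t\gtrsim \frac{K\ln^2t}{\Delta(a)^4\ln K}$ |
| Tsallis-INF | $O(\sqrt{Kt})$ | $O(\Gamma\ln t+K)$ | no estimates | – |
| Theorem 4.1 | $O(\sqrt{Kt})$ | $O(\Gamma\ln t+K)$ | stochastically constrained regime | $t\gtrsim \frac{K\ln^2t}{\Delta(a)^2}$ or earlier |
| Theorem 4.2 | $O(\sqrt{Kt})$ | at most $(\frac12+o(1))\Gamma\ln^2t$ | every regime | $t$ is large enough |

The first challenge is that the usual cap of order $1/\sqrt{Kt}$ on exploration probabilities delays accurate estimates until $t\approx K/\Delta(a)^4$. We replace the cap by a budget on the observed cost of exploration. The budget resembles that of conservative bandits (Wu et al., 2016). We combine it with successive elimination (Even-Dar et al., 2006) and exponential doubling (Besson & Kaufmann, 2018). Identification of the best arm under moving means was studied by Allesiardo et al. (2017) and Zierahn et al. (2026).

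The second challenge is to spend exactly as many samples as adversarial validity requires. Confidence bounds for time-varying means are known (Waudby-Smith et al., 2022; Ham et al., 2023), so the question is their minimal cost in regret. Auer & Chiang (2016) showed that high-probability adversarial regret bounds require fresh samples at every time scale. Our lower bound builds on that idea and optimizes how the adversary's perturbation grows over time. The matching estimator uses logarithmic smoothing (Sakhi et al., 2024) in place of implicit exploration (Neu, 2015), with a baseline chosen by the duality of Honda & Takemura (2010).

Section 2 fixes the setting, Section 3 describes the estimators, Section 4 states the regret bounds and lower bounds, and Section 5 discusses limitations. The proofs are in the appendix.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the learner plays $A_t$ and observes only $\ell_t(A_t)$. The loss vectors $\ell_t\in[0,1]^K$ are independent of each other and of the learner's randomization, with means $\mu_t$. We distinguish three regimes.

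- In the *adversarial* regime the vectors form an arbitrary deterministic sequence.
- In the *stochastically constrained* regime the differences $\mu_t(a)-\mu_t(b)$ do not depend on $t$.
- In the *stochastic* regime, a special case of the previous one, $\ell_t(a)$ has a fixed distribution $\nu_a$ with mean $\mu(a)$.

Let $M_t(a)=\sum_{s\le t}\mu_s(a)$. The regret and the average gaps are
$$R(t)=\sum_{s\le t}\mathbb E[\ell_s(A_s)]-\min_bM_t(b),\qquad \Delta_t(a)=\frac{M_t(a)-\min_bM_t(b)}{t}.$$
In the stochastically constrained regime $\Delta_t(a)$ is a constant $\Delta(a)$, and $R(t)=\sum_a\Delta(a)\mathbb E[N_t(a)]$, where $N_t(a)$ counts the plays of $a$. We write $a^*$ for an arm with zero gap, which need not be unique. The expectation given everything before round $s$ is $\mathbb E_s$.

An estimate $\hat\Delta_t(a)$, computed after round $t$, is *adversarially valid at level $\delta_t$* if $\mathbb P(\hat\Delta_t(a)>\Delta_t(a))\le\delta_t$ for every $t$ and every deterministic loss sequence.

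## 3. Robust Gap Estimation

Both of our estimators supply exploration probabilities to the following template. The propositions of this section hold for any base algorithm.

> **Algorithm 1: Exploration template**
>
> For $t=1,2,\dots$
> 1. Obtain $\epsilon_t(a)\ge0$, with $\sum_a\epsilon_t(a)\le\frac12$, from the estimator.
> 2. Let $p_t$ be the current distribution of the base algorithm.
> 3. Draw a label $Z_t$. It equals arm $a$ with probability $\epsilon_t(a)$, "train" with probability $\frac12$, and "idle" otherwise.
> 4. If $Z_t$ is an arm, play it. Otherwise play $A_t\sim p_t$.
> 5. If $Z_t=\text{train}$, pass $(A_t,\ell_t(A_t))$ to the base algorithm. Otherwise the base algorithm skips the round.

### 3.1. Estimates for the Stochastically Constrained Regime

Let $T_{-1}=0$, $T_j=(2K)^{2^j}$ and $\beta_j=6\ln T_j$. Phase $j\ge0$ consists of the rounds $T_{j-1}<t\le T_j$. In the next display, $X(a)/W$ is a weighted average of importance-weighted losses, and $S$ is the observed cost of exploration relative to the base algorithm.

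> **Algorithm 2: Budgeted gap estimation**
>
> At the start of phase $j$ set $\mathcal A=\{1,\dots,K\}$, $W=S=0$, and $X(a)=0$ for all $a$.
>
> Round $t$ is *open* if $S\le\sqrt{Kt}$. If it is not open, set $\epsilon_t\equiv0$. If it is open:
> 1. Play the round with $\epsilon_t(a)=\mathbb 1(a\in\mathcal A)/(2|\mathcal A|)$.
> 2. Add $1/(2|\mathcal A|)$ to $W$, and add $\ell_t(a)\mathbb 1(Z_t=a)$ to each $X(a)$.
> 3. Add $\ell_t(A_t)\big(\mathbb 1(Z_t\in\mathcal A)-\mathbb 1(Z_t=\text{train})\big)$ to $S$.
> 4. If $W\ge\beta_j$, let $\rho=4\sqrt{\beta_j/W}$ and $g(a)=(X(a)-\min_{b\in\mathcal A}X(b))/W$. Remove each $a\in\mathcal A$ with $g(a)\ge3\rho$, and record the interval $[g(a)-\rho,\,g(a)+\rho]$ for it.
>
> Report as $[\hat\Delta_t(a),\overline\Delta_t(a)]$ the latest interval recorded for $a$ in the current or previous phase, or $[0,1]$ if there is none.

For a suboptimal arm $a$ define
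$$H(a)=\sum_b\frac1{\max\{\Delta(a),\Delta(b)\}^2},\qquad G(a)=\sum_b\frac{\Delta(b)}{\max\{\Delta(a),\Delta(b)\}^2}.$$

**Proposition 3.1.** *There is a universal constant $C$ such that, in the stochastically constrained regime and for each $t\ge2$, Algorithm 2 satisfies the following with probability at least $1-\frac1{2t}$. Every arm has $\hat\Delta_t(a)\le\Delta(a)\le\overline\Delta_t(a)$. Moreover, every suboptimal arm with*
$$t\ \ge\ C\left(H(a)\ln t+\frac{G(a)^2+H(a)}{K}\ln^2t\right)\tag{1}$$
*has $\hat\Delta_t(a)\ge\overline\Delta_t(a)/2\ge\Delta(a)/2$.*

Since $H(a)\le K/\Delta(a)^2$ and $G(a)\le K/\Delta(a)$, the right side of (1) is $O(K\ln^2t/\Delta(a)^2)$. The proof is in Appendix B.

### 3.2. Adversarially Valid Estimates

For a distribution $\nu$ on $[0,1]$ and $v,x>0$, define
$$\phi_\nu(v)=\min_Q\left\{\operatorname{mean}(Q)+\frac{\mathrm{KL}(\nu\|Q)}v\right\},\qquad J(\nu,x)=\int_0^\infty\big(\phi_\nu(v)-x\big)_+\,dv,$$
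where $Q$ ranges over distributions on $[0,1]$. The complexity of a suboptimal arm is
$$J(a)=J\big(\nu_a,\ \mu(a)-\Delta(a)/2\big).$$
Lemma C.1 shows that $\Delta(a)^2\le J(a)<\infty$. We also use the function
$$f_\nu(v,m)=m+\tfrac1v\,\mathbb E_{X\sim\nu}\ln\big(1+v(X-m)\big).$$

Let $\Lambda=\{e^{-\sqrt i}:i=1,2,\dots\}$. Let $\eta_t=1/\ln\ln t$ for $t\ge16$, and $\eta_t=1$ before that. Let $\hat\nu_t(a)$ be the empirical distribution of the losses seen in rounds $s<t$ with $Z_s=a$, or the point mass at $0$ if there are none. Its mean is $\hat\mu_t(a)$.

For $\lambda\in\Lambda$ put $v=\lambda/\epsilon_t(a)$. Call $m$ *admissible* if $0\le m\le\min\{1,(1-\eta_t^2)/v\}$, and take the admissible $m$ that maximizes $f_{\hat\nu_t(a)}(v,\cdot)$. The smoothed importance-weighted loss and its cumulative sum are
$$\ell^\lambda_t(a)=m+\frac{\mathbb 1(Z_t=a)}{\lambda}\ln\big(1+v(\ell_t(a)-m)\big),\qquad L_t^\lambda(a)=\sum_{s\le t}\ell_s^\lambda(a).$$
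Each round needs only finitely many $\lambda$, and their sums can be computed from the history.

> **Algorithm 3: Adversarially valid gap estimation**
>
> For $t<16$ use $\epsilon_t(a)=\min\{\frac1{2K},\frac1{\sqrt{Kt}}\}$ and report $0$. For $t\ge16$ and each arm $a$:
> 1. Let $x_t(a)=\frac12\big(\hat\mu_t(a)+\min_b\hat\mu_t(b)\big)$.
> 2. Call $a$ *on track* if some $\lambda\in\Lambda\cap\big[\frac{\eta_t\ln t}t,\frac{\ln t}{\eta_tt}\big]$ satisfies $L^\lambda_{t-1}(a)-\frac{\ln t}\lambda\ge t\,(x_t(a)+\eta_t)$.
> 3. If $a$ is on track, let $c_t(a)$ be $1/J(\hat\nu_t(a),x_t(a)+2\eta_t)$ clipped to $[\eta_t,\sqrt{\ln t}]$, with $1/0=\infty$. Otherwise let $c_t(a)=\sqrt{\ln t}$.
> 4. Play the round with $\epsilon_t(a)=\min\big\{\frac1{2K},\frac1{\sqrt{Kt}},\frac{c_t(a)\ln t}t\big\}$.
> 5. With $\gamma_t=(\ln t)^{5/4}/t$ and $h_t=\ln(4t\ln^2t)$, compute
> $$U_t(b)=\sum_{s\le t}\frac{\ell_s(b)\mathbb 1(Z_s=b)+\gamma_t/2}{\epsilon_s(b)}+\frac{\ln(4Kt)}{\gamma_t}$$
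> and report
> $$\hat\Delta_t(a)=\frac1t\Big(\max_{\lambda\in\Lambda,\ \lambda\ge1/t}\Big\{L_t^\lambda(a)-\frac{h_t}\lambda\Big\}-\min_bU_t(b)\Big)_+.$$

**Proposition 3.2.** *In every regime and for all $a$ and $t$, Algorithm 3 satisfies*
$$\mathbb P\big(\hat\Delta_t(a)>\Delta_t(a)\big)\le\frac1{2t}.$$
*In the stochastic regime, every suboptimal arm satisfies, for all sufficiently large $t$,*
$$\mathbb P\Big(\hat\Delta_t(a)\le\frac{\Delta(a)}2\Big)\le\frac1{2t},\qquad \mathbb E[\epsilon_t(a)]\le(1+o(1))\frac{\ln t}{J(a)\,t}.$$

The proof is in Appendix C.

## 4. Tsallis-INF with Robust Gap Estimation

We take Tsallis-INF as the base algorithm and use the following known result.

**Fact** (Zimmert & Seldin, 2021; Ito, 2021). *Without knowing the horizon, Tsallis-INF has regret $O(\sqrt{Kt})$ on every loss sequence, and $O(\Gamma\ln t+K)$ in the stochastically constrained regime.*

Zimmert & Seldin assume a unique optimal arm, and Ito removes this assumption. Ito's general bound, restated by Jin et al. (2023, Section 2), has further terms for corruption and for differences between the means of optimal arms. Both vanish in our setting.

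**Theorem 4.1.** *Tsallis-INF combined with Algorithm 2 has $R(t)=O(\sqrt{Kt})$ in the adversarial regime. In the stochastic and stochastically constrained regimes it has*
$$R(t)=O\Big(\sum_{a:\Delta(a)>0}\frac{\ln t}{\Delta(a)}+K\Big).$$
*Both bounds hold for all $t$, with universal constants.*

**Theorem 4.2.** *Tsallis-INF combined with Algorithm 3 has $R(t)=O(\sqrt{Kt})$ in the adversarial regime. In the stochastic regime it has*
$$\lim_{t\to\infty}\frac{R(t)}{\ln^2t}=\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{2J(a)}\ \le\ \frac12\sum_{a:\Delta(a)>0}\frac1{\Delta(a)}.$$

For comparison, the exploration rate $1200\ln t/(t\hat\Delta_t(a)^2)$ of Anonymous (2024) corresponds to a constant of at least $600$ in place of $\frac12$. Both theorems are proved in Appendix D.

The next two results, proved in Appendix E, show that the burn-in time (1) and the constant in Theorem 4.2 cannot be improved.

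**Theorem 4.3.** *Fix $t\ge64$ and an arm $a$. Suppose that on every Bernoulli instance an algorithm has $R(t)\le B$ and reports an interval $[\hat\Delta_t(a),\overline\Delta_t(a)]$ that contains $\Delta(a)$ with probability at least $1-1/t$. Consider any Bernoulli instance with means in $[\frac25,\frac12]$ and $\Delta(a)>0$. If $\hat\Delta_t(a)\ge\overline\Delta_t(a)/2$ with probability at least $1-1/t$ on this instance, then*
$$t\ge\frac{H(a)\ln t}{400}\qquad\text{and}\qquad B\ge\frac{\max\{G(a),\sqrt{H(a)}\}\,\ln t}{800}.$$

For $B=O(\sqrt{Kt})$ these two inequalities give (1) up to the value of $C$.

**Theorem 4.4.** *Let $\delta_t\in(0,1]$ tend to zero, with $\delta_t\ge e^{-\sqrt t}$ for large $t$. Suppose that an algorithm's estimate $\hat\Delta_t(a)$ is adversarially valid at level $\delta_t$. In any stochastic environment with $\Delta(a)>0$ and $\mathbb P(\hat\Delta_t(a)\ge\Delta(a)/2)\to1$,*
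$$\mathbb E[N_t(a)]\ge\frac{1-o(1)}{J(a)}\sum_{s\le t}\frac{\ln(1/\delta_s)}s.$$

For $\delta_t$ of order $1/t$ the sum is $(\frac12+o(1))\ln^2t$, which matches Theorem 4.2 on every instance. For any $\delta_t\to0$ the sum grows faster than $\ln t$. Accurate estimates that are adversarially valid at a vanishing level therefore exclude logarithmic regret.

## 5. Discussion

The cost of gap estimation depends on where the estimates must be valid. When the gaps are constant, old samples stay informative, and $O(\ln t/\Delta(a)^2)$ samples in total suffice. When the losses may be arbitrary, that many samples are needed at each time scale, and $J(a)$ gives the exact total.

Some questions remain. The accuracy guarantee and the logarithmic regret analysis of Algorithm 3 are asymptotic and cover only the stochastic regime. Theorem 4.3 concerns two-sided intervals, so one-sided estimates might become accurate sooner. We have not analyzed corrupted losses.

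## A. Concentration and Change of Measure

We use a standard variant of Freedman's (1975) inequality.

**Lemma A.1.** *Let $Y_1,\dots,Y_T$ be adapted, with $|Y_s|\le1$. Let $V_n=\sum_{s\le n}\mathbb E_s[Y_s^2]$ and $\beta\ge1$. With probability at least $1-2Te^{-\beta}$, for all $n\le T$,*
$$\Big|\sum_{s\le n}(Y_s-\mathbb E_sY_s)\Big|\le\tfrac52\sqrt{\beta\max\{V_n,\beta\}}.$$

*Proof.* We have $e^y\le1+y+y^2$ on $[-1,1]$. Hence $\exp(\pm\lambda\sum_{s\le n}(Y_s-\mathbb E_sY_s)-\lambda^2V_n)$ is a supermartingale for $\lambda\in(0,1]$. Apply Ville's inequality for both signs and for $\lambda=2^{-i}$, $0\le i<T$. With the stated probability, the absolute sum is at most $\lambda V_n+\beta/\lambda$ for all these $\lambda$ and all $n$. If $V_n\le\beta$, take $\lambda=1$. Otherwise take $\lambda$ between $\frac12\sqrt{\beta/V_n}$ and $\sqrt{\beta/V_n}$. ∎

Let $P$ and $Q$ be environments in which $\ell_s(b)$ has law $P_{s,b}$ and $Q_{s,b}$, respectively. Let $E$ be an event determined by the learner's output after round $t$. The chain rule and data processing for relative entropy give, as in Garivier et al. (2019),
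$$\sum_{s\le t}\sum_bP(A_s=b)\,\mathrm{KL}(P_{s,b}\|Q_{s,b})\ \ge\ P(E)\ln\frac1{Q(E)}-\ln2.\tag{2}$$

## B. Proof of Proposition 3.1

### B.1. Good Phases

Fix a phase $j$ and write $\beta=\beta_j$. We apply Lemma A.1 with $T=T_j$ to the increments of $S$. For each pair of arms $a,b$ we also apply it to
$$Y_s=\mathbb 1(s\text{ is open and }a,b\in\mathcal A)\,\big(\ell_s(a)\mathbb 1(Z_s=a)-\ell_s(b)\mathbb 1(Z_s=b)\big).$$
Call the phase *good* if all these bounds hold. There are at most $K^2\le T_j^2/4$ sequences, so a phase fails to be good with probability at most $T_j^{-3}/2$.

Let $t$ lie in phase $j$. Then $t\le T_j$, and $T_j=T_{j-1}^2$ if $j\ge1$. Since $T_0\ge4$, the current phase and the previous one, if any, are both good with probability at least $1-\frac1{2t}$. We work on this event.

### B.2. The Intervals Are Correct

While $a$ and $b$ are both in $\mathcal A$, their sequence sums to $X(a)-X(b)$. Its conditional means sum to $W(\Delta(a)-\Delta(b))$, and $V_n\le2W$. So whenever $W\ge\beta$,
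$$\Big|\frac{X(a)-X(b)}W-(\Delta(a)-\Delta(b))\Big|\le\tfrac52\sqrt{2\beta/W}\le\rho.$$
If $a^*\in\mathcal A$, maximizing over $b\in\mathcal A$ gives $|g(a)-\Delta(a)|\le\rho$. In particular $g(a^*)\le\rho$, so by induction $a^*$ is never removed.

Every recorded interval therefore contains $\Delta(a)$. Its lower end is at least half its upper end, because $g(a)\ge3\rho$.

### B.3. The Intervals Arrive in Time

Once $W\ge256\beta/\Delta(b)^2$, we have $\rho\le\Delta(b)/4$, and $b$ is removed. Let $W(b)$ be the sum of $\epsilon_s(b)$ over the phase so far. The increments of $W$ are at most $\frac12$, so in a good phase every suboptimal $b$ satisfies
$$W(b)\le257\beta/\Delta(b)^2.\tag{3}$$
While the suboptimal arm $a$ remains in $\mathcal A$, every arm $b$ also satisfies $W(b)\le W\le256\beta/\Delta(a)^2$. The number $n$ of open rounds so far then satisfies
$$n=2\sum_bW(b)\le514\beta H(a).\tag{4}$$

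The conditional mean of the increment of $S$ in round $s$ is
$$d_s:=\sum_b\epsilon_s(b)\big(\mu_s(b)-\langle p_s,\mu_s\rangle\big),\tag{5}$$
which is at most $\sum_b\epsilon_s(b)\Delta(b)$. So while $a\in\mathcal A$,
$$S\le257\beta G(a)+\tfrac52\beta\sqrt{514H(a)}\le257\beta\big(G(a)+\sqrt{H(a)}\big).\tag{6}$$

Now suppose that $t$ lies in phase $j$ and satisfies (1). Since $H(a)\ge K$, we have $t\ge K$, and hence $\beta_j\le12\ln t$.

Consider the window $(t/2,t]$ if $T_{j-1}\le t/2$, and the window $(T_{j-1}/2,T_{j-1}]$ otherwise. It lies within a single phase, either the current or the previous one. It contains at least $t/4$ rounds, all later than $t/4$.

Suppose that $a$ is still in $\mathcal A$ at the end of the window. For large enough $C$, (1) and (6) give $S\le\sqrt{Kt/4}$ throughout, so every round of the window is open. Then $n\ge t/4$, which contradicts (1) and (4). Hence an interval has been recorded for $a$. ∎

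## C. Proof of Proposition 3.2

### C.1. Properties of $\phi$ and $J$

**Lemma C.1.** *Let $\nu$ have mean $\mu$, and write $\phi=\phi_\nu$.*

*(a) The minimum defining $\phi(v)$ is attained at some $Q_v$, and $\phi(v)=\max\{f_\nu(v,m):0\le m\le\min\{1,1/v\}\}$.*

*(b) The function $\phi$ is continuous and nonincreasing, tends to $0$ at infinity, and satisfies $(\mu-v/8)_+\le\phi(v)\le\mu$. The function $J(\nu,\cdot)$ is finite and continuous on $(0,\infty)$, and $J(\nu,x)\ge4(\mu-x)^2$ for $0<x\le\mu$.*

*(c) The function $m(v)=\operatorname{mean}(Q_v)$ is nonincreasing, and $k(v)=\mathrm{KL}(\nu\|Q_v)$ is nondecreasing. If $\phi(\theta)=y>0$, then*
$$\int_0^1m(\theta u)\,du=y,\qquad\int_0^1\phi(\theta u)\,du=y+\frac{J(\nu,y)}\theta,\qquad\int_0^1k(\theta u)\frac{du}u=J(\nu,y).$$

*Proof.* (a) Let $\mathrm{KL}(\nu\|Q)<\infty$ and $m\le1/v$. Apply $\ln z\le z-1$ to $z=(1+v(X-m))\big/\frac{d\nu}{dQ}(X)$ and integrate under $\nu$. This gives
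$$\mathbb E_\nu\ln(1+v(X-m))-\mathrm{KL}(\nu\|Q)\le v(\operatorname{mean}(Q)-m),$$
so $f_\nu(v,m)\le\operatorname{mean}(Q)+\mathrm{KL}(\nu\|Q)/v$.

For equality, let $F(m)=\mathbb E_\nu[1/(1+v(X-m))]$. This function is increasing and continuous on $[0,1/v]$, possibly infinite at $1/v$, and $F(0)\le1$. Take the largest $m\in[0,1/v]$ with $F(m)\le1$. Either $F(m)=1$, or $m=1/v$ and $\nu(\{0\})=0$.

Let $Q_v$ be the measure $\nu(dz)/(1+v(z-m))$ plus an atom of mass $1-F(m)$ at $0$. In both cases,
$$v\operatorname{mean}(Q_v)=1-(1-vm)F(m)=vm,\qquad \mathrm{KL}(\nu\|Q_v)=\mathbb E_\nu\ln(1+v(X-m)).$$
So equality holds, and $m=\operatorname{mean}(Q_v)\le1$.

(b) Monotonicity is immediate. The function $\psi(v)=v\phi(v)$ is a minimum of affine functions, so it is concave and continuous on $(0,\infty)$.

The choice $Q=\nu$ gives $\phi\le\mu$. Mixing $\nu$, with weight $\alpha$, and the point mass at $0$ gives $\phi(v)\le\alpha+\ln(1/\alpha)/v$, so $\phi\to0$. Pinsker's inequality gives $\mathrm{KL}(\nu\|Q)\ge2(\mu-\operatorname{mean}(Q))^2$, so $\phi(v)\ge\mu-v/8$. The claims about $J$ follow by integration.

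(c) The number $m(v)$ is a supergradient of $\psi$ at $v$, and $\psi(0+)=0$. Hence $m$ is nonincreasing and $\int_0^\theta m=\psi(\theta)=\theta y$. For $v<v'$, optimality of $Q_v$ gives $k(v')-k(v)\ge v(m(v)-m(v'))\ge0$. The last two identities follow from $J(\nu,y)=\int_0^\theta(\phi-y)$ and $k(v)/v=\phi(v)-m(v)$. ∎

### C.2. Validity in Every Regime

The baseline $m$ is determined before round $s$, and $\epsilon_s(a)v=\lambda$. Therefore
$$\mathbb E_se^{\lambda\ell_s^\lambda(a)}=e^{\lambda m}\big(1+\lambda(\mu_s(a)-m)\big)\le e^{\lambda\mu_s(a)}.$$
By Markov's inequality, $\mathbb P(L_t^\lambda(a)-h_t/\lambda>M_t(a))\le e^{-h_t}$. At most $\ln^2t$ points of $\Lambda$ are at least $1/t$, so the union over them has probability at most $\frac1{4t}$.

Next, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives
$$\mathbb E_s\exp\Big(-\gamma_t\frac{\ell_s(b)\mathbb 1(Z_s=b)+\gamma_t/2}{\epsilon_s(b)}\Big)\le e^{-\gamma_t\mu_s(b)}.$$
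So $\mathbb P(U_t(b)<M_t(b))\le\frac1{4Kt}$ for each arm $b$. Outside all these events, $\hat\Delta_t(a)\le\Delta_t(a)$. This proves the first claim.

### C.3. Typical Rounds

For the rest of Appendix C, fix a stochastic environment and a suboptimal arm $a$, and let $t\to\infty$. We omit $a$ from the notation and put
$$x=\mu(a)-\Delta(a)/2>0,\qquad\eta=\eta_t,\qquad t_0=\lfloor t^{1/3}\rfloor,\qquad t_1=\lfloor t/(\ln t)^{1/4}\rfloor.$$
All asymptotic bounds are deterministic and may depend on the environment. The notation $\tilde O$ hides powers of $\ln\ln t$. A quantity is *negligible* if it is $o(\eta t)$. In particular, $\tilde O(t_1)$ is negligible.

We have $\eta_s\ge\eta$ for $s\le t$, and $\eta_s/\eta\to1$ uniformly on $[t_0,t]$. For all $s$ beyond a constant, the two caps in step 4 are inactive, so $\epsilon_s(b)=c_s(b)\ln s/s\ge\eta_s\ln s/s$ for every arm $b$.

Call round $s$ *typical* if, for every $b$, the distribution functions of $\hat\nu_s(b)$ and $\nu_b$ differ by at most $(\ln s)^{-1/4}$ everywhere.

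For large $s$ we have $\sum_{r<s}\epsilon_r(b)\ge\eta_s\ln^2s/3$. By Lemma A.1 with $\beta=20\ln s$, the label $b$ has therefore occurred at least $\eta_s\ln^2s/6$ times, except with probability $O(s^{-19})$. Each label is independent of the current loss vector, so the successive losses seen under label $b$ are i.i.d. with law $\nu_b$.

For $n$ i.i.d. samples, the empirical distribution function has uniform error above $z$ with probability at most $2e^{-2nz^2}$ (Massart, 1990). A union bound over $\eta_s\ln^2s/6\le n\le s$ shows that round $s$ is atypical with probability $O(s^{-19})$. Hence the event $\mathcal T$ that all rounds in $(t_0,t]$ are typical has probability $1-O(t^{-2})$.

Consider a large typical round $s$. Then $|x_s-x|\le(\ln s)^{-1/4}$. We make two further observations.

- For admissible $m$, the map $z\mapsto\frac1v\ln(1+v(z-m))$ has derivative in $[0,\eta_s^{-2}]$ on $[0,1]$. Hence $|f_\nu(v,m)-f_{\hat\nu_s}(v,m)|\le\eta_s^{-2}(\ln s)^{-1/4}\le\eta_s^2/2$.
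- For any distribution, restricting the maximum in Lemma C.1(a) to admissible $m$ loses at most $\eta_s^2$. Indeed, $f$ is concave in $m$ and $f(v,0)\ge0$. Scaling the maximizer by $1-\eta_s^2$ thus gives an admissible point with value at least $(1-\eta_s^2)\phi(v)$.

They imply $\sup_v|\phi_{\hat\nu_s}(v)-\phi(v)|\le2\eta_s^2$. Since $\mathbb E_s\ell_s^\lambda=f_\nu(\lambda/\epsilon_s,m)$, we obtain
$$\mathbb E_s\ell_s^\lambda\ge\phi(\lambda/\epsilon_s)-2\eta_s^2\quad\text{for all }\lambda\in\Lambda,\tag{7}$$
$$J(\nu,x+\tfrac52\eta_s)\le J(\hat\nu_s,x_s+2\eta_s)\le J(\nu,x+\tfrac32\eta_s).\tag{8}$$

### C.4. Fluctuations

In every round, the derivative bound above gives
$$|\ell_s^\lambda-m|\le\frac{\mathbb 1(Z_s=a)}{\eta_s^2\epsilon_s}.\tag{9}$$
So $|\ell^\lambda_s|=O(s)$, and the first $t_0$ rounds contribute a negligible $O(t_0^2)$ to $L^\lambda$ and to its conditional means. Any single round $s\le t$ contributes $\tilde O(t/\ln t)$.

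Let $D_s^\lambda=\ell_s^\lambda-\mathbb E_s\ell_s^\lambda$. Consider its sum over a predictably selected set of at most $n$ rounds $s\le t$, in each of which $\epsilon_s\ge q$. In those rounds put $Y_s=\eta^2q(\ell_s^\lambda-m)$, and put $Y_s=0$ elsewhere. By (9), $|Y_s|\le1$ and $\mathbb E_sY_s^2\le q$. Lemma A.1 with $\beta=5\ln t$ bounds the absolute value of the sum by
$$\tilde O\Big(\sqrt{n\ln t/q}+\ln t/q\Big),\tag{10}$$
except with probability $2t^{-4}$.

For each $\lambda\in\Lambda\cap[1/t,1]$ we apply (10) to the following sets:

- the rounds in $(t_0,t_1]$, with $n=t_1$ and $1/q=\tilde O(t_1/\ln t)$;
- for each $u\in[t_1,t]$, the rounds in $(u,t]$ in which $a$ is not on track, with $n=t$ and $q=(\ln t)^{3/2}/t$.

By a union bound, all these sums are $\tilde O(t_1)$, and so negligible, on an event $\mathcal F$ of probability $1-O(t^{-2})$.

### C.5. Accuracy with High Probability

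We work on $\mathcal T\cap\mathcal F$. We first find $u\in[t_1,t]$ and $\lambda\in\Lambda$, with $1/t\le\lambda\le\tilde O(\gamma_t)$, such that $a$ is never on track in $(u,t]$ and
$$L_u^\lambda-h_t/\lambda\ge u(x+\eta)-o(\eta t).\tag{11}$$

*Case 1: $a$ is on track in some round of $(t_1,t]$.* Let $u$ be the last such round, and let $\lambda$ be its witness in step 2. Then $\eta\ln t/t\le\lambda\le\tilde O(\gamma_t)$, and
$$L_{u-1}^\lambda-\frac{\ln u}\lambda\ge u(x_u+\eta_u)\ge u(x+\eta)-o(\eta t).$$
Since $h_t-\ln u=O(\ln\ln t)$, both $(h_t-\ln u)/\lambda$ and $\ell_u^\lambda$ are $\tilde O(t/\ln t)$. This proves (11).

*Case 2: there is no such round.* Let $u=t_1$, and take $\lambda\in\Lambda$ within a factor of two of $\gamma_t$. Both $u$ and $h_t/\lambda$ are negligible. By (7), $\phi\ge0$ and Section C.4, we have $L_u^\lambda\ge-o(\eta t)$. This again proves (11).

For $s\in(u,t]$ we have $\epsilon_s\ge(\ln t)^{3/2}/t$, so $\lambda/\epsilon_s=o(1)$. By (7) and Lemma C.1(b), $\mathbb E_s\ell_s^\lambda\ge\mu(a)-o(1)\ge x+\eta$. Adding these rounds to (11) and using $\mathcal F$ gives
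$$L_t^\lambda-h_t/\lambda\ge t(x+\eta)-o(\eta t).\tag{12}$$

It remains to bound $U_t(a^*)$. In a large typical round, $x_s(a^*)+2\eta_s>\hat\mu_s(a^*)$. The value of $J$ in step 3 is then zero, so $c_s(a^*)=\sqrt{\ln s}$. Hence on $\mathcal T$ we have $\epsilon_s(a^*)\ge q:=(\ln t)^{3/2}/t$ for all $s\le t$. For $s\le t_0$ this follows from $1/\epsilon_s(a^*)=O(t_0)$.

Apply Lemma A.1 with $\beta=5\ln t$ to
$$Y_s=\mathbb 1(\epsilon_s(a^*)\ge q)\,\frac{q\,\ell_s(a^*)\mathbb 1(Z_s=a^*)}{\epsilon_s(a^*)}.$$
On $\mathcal T$, except with probability $2t^{-4}$,
$$U_t(a^*)\le t\mu(a^*)+O\big(\sqrt{t\ln t/q}\big)+\frac{\gamma_tt}{2q}+\frac{\ln(4Kt)}{\gamma_t}=t\mu(a^*)+O(t_1).$$
Together with (12), this gives $\hat\Delta_t(a)\ge\Delta(a)/2+\eta-o(\eta)>\Delta(a)/2$ with probability $1-O(t^{-2})$. This proves the second claim.

### C.6. The Exploration Rate

We show that $a$ is on track in round $t$ with probability $1-\tilde O(1/\ln t)$.

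Let $y=x+\frac32\eta$ and $J_t=J(\nu,y)$, and choose $\theta$ with $\phi(\theta)=y$. By Lemma C.1(b), $J_t\to J(a)$, and $\theta$ stays in a compact subset of $(0,\infty)$.

Let $\lambda$ be the largest point of $\Lambda$ not exceeding $\theta\ln t_1/(tJ_t)$. Neighboring points of $\Lambda$ at this scale have ratio $1+O(1/\ln t)$, so
$$\frac{\ln t}\lambda=\frac{tJ_t}\theta+\tilde O(t/\ln t).\tag{13}$$
For large $t$, this $\lambda$ lies in the range allowed in step 2.

On $\mathcal T$, (8) gives $c_s\ge1/J_t$ for all $s\in(t_1,t)$, whether or not $a$ is on track. Hence $\lambda/\epsilon_s\le\theta s/t$ in these rounds. By (7), the monotonicity of $\phi$ and Lemma C.1(c),
$$\sum_{s<t}\mathbb E_s\ell_s^\lambda\ \ge\ t\int_0^1\phi(\theta u)\,du-o(\eta t)\ =\ ty+\frac{tJ_t}\theta-o(\eta t).$$
Subtracting (13), we find that on $\mathcal T$
$$L^\lambda_{t-1}-\frac{\ln t}\lambda-t(x_t+\eta)\ \ge\ \frac{\eta t}2-o(\eta t)+\sum_{s<t}D_s^\lambda.$$
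By (9), the martingale $\sum_{s<t}D_s^\lambda$ has variance at most $\sum_{s<t}\mathbb E[1/(\eta^4\epsilon_s)]=\tilde O(t^2/\ln t)$. By Chebyshev's inequality, $a$ fails to be on track with probability $\tilde O(1/\ln t)$.

Finally, (8) and $c_t\le\sqrt{\ln t}$ give
$$\mathbb E[c_t]\le\frac1{J(\nu,x+\frac52\eta)}+\sqrt{\ln t}\cdot\tilde O(1/\ln t)=\frac1{J(a)}+o(1).$$
This proves the third claim. ∎

## D. Proofs of Theorems 4.1 and 4.2, Regret Guarantees

### D.1. Regret of the Template

Let $B(t)$ be the nondecreasing bound for Tsallis-INF from Section 4, for the regime at hand. The indicators $\mathbb 1(Z_s=\text{train})$ can be generated in advance as independent fair coins. Given the coins, the base algorithm plays an ordinary game of at most $t$ rounds in the same regime, with the same gaps in the stochastically constrained case.

The coin of round $s$ is independent of $p_s$. So for every arm $b$,
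$$\mathbb E\sum_{s\le t}\big(\langle p_s,\mu_s\rangle-\mu_s(b)\big)=2\,\mathbb E\sum_{s\le t}\mathbb 1(Z_s=\text{train})\big(\langle p_s,\mu_s\rangle-\mu_s(b)\big)\le2B(t).$$
With $d_s$ as in (5), we have $\mathbb E_s\ell_s(A_s)=\langle p_s,\mu_s\rangle+d_s$. Therefore
$$R(t)\le2B(t)+\mathbb E\sum_{s\le t}d_s.\tag{14}$$

### D.2. Proof of Theorem 4.1

In every regime, $d_s$ is the conditional mean of the increment of $S$. So $\mathbb E\sum_{s\le t}d_s$ is the expected sum, over the phases begun by round $t$, of the last value of $S$ up to that round.

The variable $S$ changes only in open rounds, and by at most one. Its last value in phase $j$ is thus at most
$$\sqrt{K\min\{t,T_j\}}+1\le2\sqrt{K\min\{t,T_j\}}.$$
Since $T_{j+1}\ge4T_j$, these values sum to at most $6\sqrt{Kt}$. With (14), this proves the adversarial bound.

In the stochastically constrained regime we may assume $t\ge K$, since $R(t)\le t$. We have $d_s\le\sum_b\epsilon_s(b)\Delta(b)$. By (3), phase $j$ contributes at most $257\beta_j\Gamma$ if it is good. Otherwise it contributes at most $T_j$, and this happens with probability at most $T_j^{-3}/2$.

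The $\beta_j$ double from phase to phase, and the last one is at most $12\ln t$. Hence $\mathbb E\sum_{s\le t}d_s\le257\cdot24\,\Gamma\ln t+1$, and (14) completes the proof. ∎

### D.3. Proof of Theorem 4.2

In every regime $d_s\le\sum_b\epsilon_s(b)\le\sqrt{K/s}$, so (14) gives $R(t)=O(\sqrt{Kt})$.

In the stochastic regime, (14) and Proposition 3.2 give
$$R(t)\le O(\ln t)+\sum_{a:\Delta(a)>0}\Delta(a)\sum_{s\le t}\mathbb E[\epsilon_s(a)]\le\sum_{a:\Delta(a)>0}\frac{\Delta(a)\ln^2t}{2J(a)}+o(\ln^2t).$$
By Proposition 3.2, Theorem 4.4 applies with $\delta_t=\frac1{2t}$ and gives the reverse inequality. Finally, $J(a)\ge\Delta(a)^2$ by Lemma C.1(b). ∎

## E. Proofs of Theorems 4.3 and 4.4, Lower Bounds

### E.1. Proof of Theorem 4.3

Write $\Delta=\Delta(a)\le\frac1{10}$, $H=H(a)$ and $\Delta_b=\max\{\Delta,\Delta(b)\}$. Let $E$ be the event that the reported interval is contained in $[\Delta/2,2\Delta]$.

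For $y\in[0,\Delta]$, let $P_y$ be the given instance with the means of all arms except $a^*$ raised by $y$. The hypotheses give $P_0(E)\ge1-2/t$. All means used below lie in $[\frac15,\frac45]$, where the divergence between Bernoulli laws with means $p$ and $q$ is at most $\frac{25}4(p-q)^2$.

We claim that if $P_y(E)\ge\frac12$, then
$$\mathbb E_{P_y}[N_t(b)]\ge\frac{\ln t}{400\Delta_b^2}\quad\text{for every arm }b.\tag{15}$$
To see this, obtain $Q$ from $P_y$ by changing only arm $b$. If $b=a$, raise its mean by $2\Delta$. Otherwise set its mean to $\mu(a^*)-2\Delta$. The mean moves by at most $4\Delta_b$. Under $Q$ the gap of $a$ is at least $3\Delta$, so $Q(E)\le1/t$. By (2),
$$100\Delta_b^2\,\mathbb E_{P_y}[N_t(b)]\ge\tfrac12\ln t-\ln2\ge\tfrac14\ln t,$$
which proves (15).

Take $y=0$ and sum (15) over $b$, first with weights $1$ and then with weights $\Delta(b)$. This gives $t\ge H\ln t/400$ and $B\ge G(a)\ln t/400$.

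Now take $y=1/\sqrt H\le\Delta$, and let $N=\sum_{b\ne a^*}\mathbb E_{P_y}[N_t(b)]$. Under $P_y$ every arm except $a^*$ has gap at least $y$, so $B\ge yN$. There are two cases.

- If $P_y(E)\ge\frac12$, then (15) gives $N\ge H\ln t/800$, because the terms of $a$ and $a^*$ in $H$ are equal.
- Otherwise, apply (2) to $P_y$, $P_0$ and the complement of $E$. This gives $\frac{25}4y^2N\ge\frac12\ln\frac t2-\ln2\ge\frac14\ln t$, so $N\ge H\ln t/25$.

In both cases $B\ge\sqrt H\ln t/800$. ∎

### E.2. Proof of Theorem 4.4

Let $P$ be the stochastic environment, $q_s=P(A_s=a)$ and $x=\mu(a)-\Delta(a)/2$. Fix $y\in(0,x)$. By Lemma C.1(b) there is a $\theta$ with $\phi_{\nu_a}(\theta)=y$. Let $Q_v$, $m$ and $k$ be as in that lemma, for $\nu=\nu_a$.

For each $t$, let $Q^{(t)}$ be the environment in which arm $a$ has law $Q_{\theta s/t}$ in round $s\le t$, and the other arms are unchanged. By Lemma C.1(c),
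$$\frac1t\sum_{s\le t}m(\theta s/t)\le\int_0^1m(\theta u)\,du=y.$$
So the average gap of $a$ under $Q^{(t)}$ is at most $(y-\mu(a^*))_+$, a constant strictly below $\Delta(a)/2$. By Hoeffding's inequality, the average gap of $a$ in the realized loss sequence is also below $\Delta(a)/2$, except with probability $e^{-\Omega(t)}$.

Condition on the realized sequence and use adversarial validity. For large $t$,
$$Q^{(t)}\big(\hat\Delta_t(a)\ge\Delta(a)/2\big)\le\delta_t+e^{-\Omega(t)}\le2\delta_t.$$
Under $P$ the same event has probability tending to one. Hence (2) gives
$$\sum_{s\le t}q_s\,k(\theta s/t)\ge(1-o(1))\ln(1/\delta_t).\tag{16}$$

The function $z\mapsto k(\theta s/z)/z$ is nonincreasing. So by Lemma C.1(c), for every $s$,
$$\sum_{t\ge s}\frac{k(\theta s/t)}t\le\frac{k(\theta)}s+\int_0^1k(\theta u)\frac{du}u=\frac{k(\theta)}s+J(\nu_a,y).$$
Divide (16) by $t$, sum over $t\le T$, and exchange the order of summation:
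$$J(\nu_a,y)\,\mathbb E[N_T(a)]+k(\theta)(1+\ln T)\ \ge\ (1-o(1))\sum_{t\le T}\frac{\ln(1/\delta_t)}t.$$
Since $\delta_t\to0$, the sum on the right grows faster than $\ln T$, so the second term on the left is of lower order. Letting $y\uparrow x$ and using the continuity of $J(\nu_a,\cdot)$ completes the proof. ∎
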